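# CONVOYS, PROGRAMS AND LIMIT SHAPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many distinguishable pieces move on $\mathbf Z^m$, $m\ge2$, under finitely many local, translation-invariant rules that include one-step shifts. The *limit shape* is the set of displacements that the team can achieve per unit cost in the long run. When finitely many configurations suffice for optimal play, it is a rational polytope. We study which shapes occur without that assumption. With nonnegative integer costs, a convex body around the origin occurs if and only if the rational points of its interior are recursively enumerable. With every move costing one, we obtain a multiple of each body whose points can be certified to $n$ bits in space $O(n)$ and time $O(2^{\alpha n})$ for some $\alpha<1$. The Euclidean ball is one of these. Conversely, positive costs force certifiability in space $O(n)$. Finally, it is undecidable whether the finiteness assumption holds.

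---

Suppose that a team of pieces must cross a large region of $\mathbf Z^m$ as cheaply as possible, under rules that look the same at every site. Benjamin (1990) treated this problem under a *finiteness assumption*: the team loses nothing by confining itself to finitely many configurations. He proved that it can then come within a bounded cost of the optimum by repeating at most $m$ cycles of a finite graph. The long-run cost is the value of a linear program, and the limit shape is a rational polytope.

The same polytope governs a single particle on a periodic graph (Kotani and Sunada 2006), and Fritz (2013) concluded that such motion can never be isotropic. For Chinese checkers, the speeds that have been determined are rational and come from periodic patterns (Auslander, Benjamin and Wilkerson 1993; Miller and Benjamin 2025). The first of Benjamin's closing questions asks when the finiteness assumption is valid.

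A small example shows what becomes possible when the pieces separate. Suppose that a certain group of pieces can travel cheaply together to the east, north or southwest, while one further piece is expensive to move by itself. The group leaves that piece behind and travels by $(t_1,0)$, $(0,t_2)$ and $(-t_3,-t_3)$. To recover the piece at no extra charge, it must choose $t_1=t_2=t_3$. Any violation is paid for in proportion to its size. A local rule has thus imposed a linear equation on arbitrarily long distances.

We use such equations to make an optimizing team carry out a computation. The results are as follows, for $m\ge 2$ and the local games defined in Section 1.

- If moves of cost zero are permitted, the bounded limit shapes are exactly the convex bodies around the origin whose rational interior points are recursively enumerable (Theorem 1).
- If every move costs one, a multiple of any body that can be certified in linear space and time $O(2^{\alpha n})$, $\alpha<1$, is a limit shape (Theorem 2). In particular, finitely many pieces on a lattice can have exactly the same optimal speed in every direction.
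- If all costs are positive, the limit shape can be certified in linear space, and hence in time $2^{O(n)}$ (Theorem 3). This matches Theorem 2 except for the constant in the exponent, a gap that we do not close.
- No algorithm decides the finiteness assumption, and no recursively enumerable list of sufficient conditions covers all the games that satisfy it (Theorem 4).

Our games are built for the purpose and use many distinguishable pieces. They say nothing new about Chinese checkers.

That automata with pebbles can compute is classical (Blum and Hewitt 1967). Our difficulty is that the team can always cheat. Brute force takes it to any placement at a cost proportional to the distance, so anything stored in a bounded configuration can be forged for a bounded fee. Even the control state must be stored at large scale, and each lie must cost more than it gains.

Realization theorems of a similar kind are known in other settings. Häggström and Meester (1995) obtain every symmetric convex body in stationary first passage percolation, and Kucherenko and Wolf (2014) obtain every compact convex set as a rotation set. In both, the model carries infinitely much data. Hochman and Meyerovitch (2010) and Chazottes et al. (2012) use computability to characterize entropies and convex sets in multidimensional symbolic dynamics, and these results are the model for Theorem 1. Delorme, Mazoyer and Tougne (1999) grow circles with cellular automata, using unboundedly many active cells. Borrowed tools are credited where they appear.

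## 1. RULES FOR MOVEMENT AND LIMIT SHAPES

### 1.1. Rules-for-Movement Assumptions

Throughout, $m\ge2$. There are $p$ distinguishable pieces, and a *placement* is a list $X=(X_1,\dots,X_p)$ of sites in $\mathbf Z^m$. A game may forbid pieces to share a site, in which case only lists of distinct sites count as placements. A *configuration* is a placement up to translation. We write $|\cdot|$ for the maximum norm, in which distances are measured, and $\|\cdot\|$ for the sum of absolute values.

A *local game* satisfies three assumptions.

**Locality.** There is a finite list of rules. A rule names a nonempty set of pieces and gives an initial and a final site for each. It may list finitely many sites that must be free of other pieces. It has a nonnegative integer cost.

**Homogeneity.** A move applies any translate of a rule, provided that the result is a placement. Pieces not named in the rule stay where they are.

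**Brute Force Ability.** The rules include *shifts*: any piece may move one unit in any coordinate direction whenever the result is a placement.

Shifts take any placement $X$ to any other $Y$ at cost $O(1+|X-Y|)$. If sharing is forbidden, first spread the pieces apart by a bounded number of shifts. Since $m\ge2$, each piece can then walk around the others.

The games that we construct are of a simple kind. In a *convoy game*, sharing is allowed, and every rule other than a shift is a pair $(S,w)$: if all pieces of $S$ stand on one site, they may all *jump* by the vector $w$.

### 1.2. The Limit Shape

Fix a placement $\mathscr O$, and let $c(b)$ be the least cost of moving from $\mathscr O$ to $\mathscr O+b$. This function is subadditive, so
$$N(b)=\lim_{d\to\infty}\frac{c(db)}d=\inf_{d\ge1}\frac{c(db)}d$$
exists and extends to a convex, positively homogeneous function on $\mathbf R^m$. By brute force, it does not depend on $\mathscr O$. The *limit shape* is $\{v:N(v)\le1\}$.

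A *body* is a compact convex set with the origin in its interior. If all costs are positive, the limit shape is a body.

**Remarks**

- A trajectory that translates some placement by $b$ costs at least $N(b)$. Hence a game whose limit shape is a body satisfies Benjamin's positive cycles assumption. Finiteness is the assumption that we have dropped.
- We say that *finiteness holds* if, for some finite set of configurations, trajectories confined to that set achieve cost $c(b)+O(1)$ for all $b$.
- Suppose that costs are positive and that such trajectories achieve even $c(b)+o(|b|)$. Let the cycles of the finite configuration graph have progress $a_j$ and cost $c_j$. Decomposing closed walks into cycles, as Benjamin does, shows that the limit shape lies in the convex hull of $0$ and the points $a_j/c_j$. The first remark gives the reverse inclusion. So the limit shape is a rational polytope.

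### 1.3. Certifying a Body

A *certifier* for a body $B$ is a nondeterministic Turing machine with the following property, for some constant $A$. On input $(n,y)$, where $y\in2^{-n}\mathbf Z^m$, it has

- an accepting computation if $\operatorname{dist}(y,B)\le2^{-n}$;
- no accepting computation if $\operatorname{dist}(y,B)>A2^{-n}$.

Bounds on its time and space are functions of $n$. They apply to all computations, uniformly for $y$ in bounded sets.

Dividing $B$ by a power of 2 affects neither these bounds nor recursive enumerability. In Sections 2 and 3 we therefore assume that $B\subseteq Q=[-\frac12,\frac12]^m$.

## 2. PROGRAMS THAT TOLERATE FAULTS

We first design a machine that is handed a point $v\in Q$ and tries to shrink its own state to zero. It can do so when $v$ is in the interior of $B$. When $v\notin B$, it must cheat by an amount proportional to $\operatorname{dist}(v,B)$.

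Coding stacks by Cantor sets is standard (Moore 1990; Siegelmann and Sontag 1995). The relation between memory and tolerance of perturbations goes back to Asarin and Bouajjani (2001).

### 2.1. States, Instructions and Runs

A *state* is a vector
$$x=(D,\ D\theta_1,\dots,D\theta_m,\ D\sigma_1,\dots,D\sigma_k),\qquad D\ge0,\quad \theta_i,\sigma_i\in[0,1].$$
We call $D$ its *scale*. The states form a rational polyhedral cone. For $v\in Q$, the *launch state* $x(D,v)$ has $\theta_i=v_i+\frac12$ and $\sigma=0$.

An *instruction* multiplies $D$ by a positive rational number and performs at most one of these operations:

- *read* $\delta\in\{0,1\}^m$: replace $\theta$ by $2\theta-\delta$;
- *push* a bit $\tau$ on stack $i$: replace $\sigma_i$ by $(\sigma_i+2\tau)/3$;
- *pop* a bit $\tau$ from stack $i$: replace $\sigma_i$ by $3\sigma_i-2\tau$.

Each instruction is an invertible rational linear map $x\mapsto x'$. Its *domain* is the cone of states whose images are states. A *step* is a pair $(x,x')$ with $x$ in the domain.

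A *program* is a finite directed graph with an instruction on each arc. Its start vertex $q_0$ has no entering arc and exactly one leaving arc. That arc carries the identity, with its domain restricted to the launch states. By subdividing arcs and inserting identities, we arrange that there are no loops and that two different arcs share at most one vertex.

A *run* is a nonempty sequence of steps $(x_1,x_1'),\dots,(x_r,x_r')$ whose arcs form a walk from $q_0$. It is *exact* if $x_{s+1}=x_s'$ for all $s<r$. Its *work* is the sum of the scales of the $x_s$, and its *fault* is
$$F=\sum_{s<r}\|x_s'-x_{s+1}\|+\|x_r'\|.$$
The last term charges for erasing the final state.

A program *tests* $B$ if it has two properties.

**Soundness.** For some constant $K$, every run starting from $x(D,v)$ has $D\operatorname{dist}(v,B)\le KF$.

**Completeness.** For each rational $v$ in the interior of $B$, there are exact runs from $x(1,v)$ with arbitrarily small fault.

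It tests $B$ *with work $\Lambda$* if $\Lambda$ is an integer and these exact runs can all be chosen with work at most $\Lambda$.

### 2.2. Small Faults Do Not Change the Computation

The same graph describes an ordinary machine with $k$ binary stacks, which inspects a top bit by offering the two arcs "pop 0" and "pop 1." We use bottom markers so that this discrete machine never tries to pop an empty stack. The *code* of a stack is the number obtained from $0$ by pushing its contents. It lies in $[0,\frac13]$ if the top bit is 0 and in $[\frac23,1]$ if the top bit is 1.

Call an initial part of a run *faithful* if each of its pops removes the bit that is on top in the discrete machine. After $s$ faithful steps, let $h_s$ be the greatest stack height, $n_s$ the number of reads, and $\bar D_s$ the product of the scale multipliers. The first $n$ reads determine the point
$$y_n=\sum_{j\le n}2^{-j}\delta_j-(\tfrac12,\dots,\tfrac12).$$

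**Lemma 1.** *Consider a run from $x(1,v)$ with fault $F\le1/(8H)$. Suppose that its first $t\ge1$ steps are faithful, and that*
$$3^{h_s}\le H\bar D_s\quad\text{and}\quad 2^{n_s}\bar D_s\ge1\qquad\text{for all }s\le t.$$
*Then the run has a step $t+1$, and its first $t+1$ steps are faithful. Moreover, with $n=n_t$, the point $v$ is within $2F$ of the cube $y_n+[0,2^{-n}]^m$.*

**Proof.** Put $f_s=\|x_s'-x_{s+1}\|$. Steps preserve the ratio of the actual scale to $\bar D_s$. Since $\bar D_s\ge1/H$, the error $f_s$ changes this ratio by at most $Hf_s$. The ratio therefore stays above $\frac78$ up to equality. In particular $\|x_t'\|\ge7/(8H)>F$, so step $t$ is not the last.

The error $f_s$ changes each $\theta_i$ and $\sigma_i$ by at most $2f_s/\bar D_s$. Later pushes divide a change in $\sigma_i$ by 3, and later pops multiply it by 3, so the net factor is at most $3^{h_s}$. Just before step $t+1$, each $\sigma_i$ is thus within $2HF\le\frac14$ of the code of its discrete stack. A pop of 0 requires $\sigma_i\le\frac13$, and a pop of 1 requires $\sigma_i\ge\frac23$. Hence the wrong bit cannot be popped.

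Finally, $y_{n_s}+2^{-n_s}\theta$ equals $v$ initially and is preserved by steps. The error $f_s$ changes it by at most $2^{-n_s}\cdot2f_s/\bar D_s\le2f_s$. ∎

**Proposition 1.** *Let $B\subseteq Q$ be a body.*

*(a) If the rational points of its interior are recursively enumerable, some program tests $B$.*

*(b) If it has a certifier with space $O(n)$ and time $O(2^{\alpha n})$, where $\alpha<1$, some program tests $B$ with work $\Lambda$ for some $\Lambda$.*

**Proof.** By homogeneity, it suffices to check soundness for $D=1$. Note that $\operatorname{dist}(v,B)\le\frac12$ for all $v\in Q$.

(a) The program performs any number $n$ of reads and records $y_n$. It then simulates the enumeration until all corners of $y_n+[0,2^{-n}]^m$ have appeared. After that it enters a final cycle that halves the scale. Each push triples the scale, and the other instructions before the final cycle leave it unchanged.

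Completeness holds because every interior point lies in a dyadic cube inside the interior. For soundness, apply Lemma 1 repeatedly with $H=1$. If $F\le\frac18$, the run is faithful and cannot end before it reaches the final cycle. The cube then lies in $B$, so $\operatorname{dist}(v,B)\le2F$. If $F>\frac18$, then $\operatorname{dist}(v,B)\le4F$.

(b) We may assume $\alpha>0$. Choose a rational $\rho$ and a number $\eta>0$ with
$$\tfrac12<\rho<2^{-\alpha},\qquad 3^\eta\le2\rho.$$
The program proceeds in stages $n=1,2,\dots$. Stage $n$ begins with a read that multiplies the scale by $\rho$. It then updates $y_n$ and simulates the certifier on $(n,y_n)$. The next stage is entered only upon acceptance. No other instruction changes the scale.

Represent each half of each tape by a stack of bits. Deal the bits of that stack cyclically among many actual stacks, keeping the position in the cycle in the finite control. This slows the simulation by a constant factor. With enough stacks, all heights through stage $n$ are at most $\eta n+h$, for a constant $h$.

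If $v\in B$, an exact run has $|v-y_n|\le2^{-n}$ and can pass every stage. Stage $n$ does work $O(2^{\alpha n}\rho^n)$, which is summable. This proves completeness with bounded work.

For soundness, the hypotheses of Lemma 1 on $h_s$, $n_s$ and $\bar D_s$ hold through stage $n$ with $H=3^h2^n$. Suppose that
$$F\le 2^{-n}/(8\cdot3^h).\tag{1}$$
Then the run is faithful throughout stage $n$ and cannot end in it. So the certifier accepts $(n,y_n)$, and
$$\operatorname{dist}(v,B)\le(A+1)2^{-n}+2F.$$
The run is finite, so (1) fails for large $n$. If it fails for $n=1$, then $\operatorname{dist}(v,B)\le8\cdot3^hF$. Otherwise take the largest $n$ for which it holds. Then $2^{-n}<16\cdot3^hF$, and soundness follows. ∎

## 3. FROM PROGRAMS TO CONVOYS

### 3.1. Rigid Walks

We extend the opening example to arbitrary linear relations. The construction is a framework with prescribed edge directions, in the sense of Servatius and Whiteley (1999).

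**Lemma 2.** *Let $P_1,\dots,P_r:\mathbf R^J\to\mathbf R^m$ be rational linear maps. There are nonzero vectors $w_1,\dots,w_L\in\mathbf Q^m$, a surjection $j:\{1,\dots,L\}\to\{1,\dots,J\}$, and a family of intervals $I\subseteq\{1,\dots,L\}$ with the following properties.*

*(i) A vector $t\in\mathbf R^L$ satisfies the closure equations $\sum_{s\in I}t_sw_s=0$, for all $I$ in the family, if and only if $t_s=a_{j(s)}$ for some $a\in\mathbf R^J$ and all $s$.*

*(ii) There are indices $s_1,\dots,s_r\in\{0,\dots,L\}$, with $s_r=L$, such that $\sum_{s\le s_i}a_{j(s)}w_s=P_i(a)$ for all $a$ and $i$.*

We call the indices $s$ the *legs* of the walk and $a$ its *amounts*.

**Proof.** Write each successive difference in the list $0,P_1,\dots,P_r$ as a sum of terms, each depending on one amount. This gives a polygonal path $R_0=0,R_1,\dots,R_h=P_r$ through all the $P_i$, with
$$R_i(a)-R_{i-1}(a)=a_{j_i}u_i,\qquad 0\ne u_i\in\mathbf Q^m.$$
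Since $m\ge2$, there is a nonzero rational vector $g$ parallel to none of the $u_i$.

Form a graph on the vertices $(i,j)$, where $0\le i\le h$ and $0\le j\le J$. Give it the following edges.

| Edge | Direction | Index |
|---|---|---|
| $(i,0)\to(i,j)$, for $j\ge1$ | $g$ | $j$ |
| $(i-1,j)\to(i,j)$, for $j\ge0$ | $u_i$ | $j_i$ |
| $(i-1,j_i)\to(i,0)$ | $u_i-g$ | $j_i$ |

Take a walk from $(0,0)$ to $(h,0)$ that uses every edge, with backward traversals allowed. Let $j(s)$ be the index of its $s$th edge. Let $w_s$ be the direction of that edge, negated for a backward traversal. Include one interval for each pair of visits to the same vertex, consisting of the legs between those visits.

Given $a$, put $a_0=0$ and place $(i,j)$ at $R_i(a)+a_jg$. Every edge is then its direction multiplied by the amount with its index. This proves (ii) and one half of (i).

Conversely, a solution $t$ of the closure equations assigns a well-defined position to each vertex, so each edge is a well-defined multiple of its direction. Because $g$ and $u_i$ are independent, opposite sides of each quadrilateral
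$$(i-1,0),\ (i-1,j),\ (i,j),\ (i,0)$$
have equal multipliers. Let $a_j$ be the common multiplier of the $g$-edges of index $j$. In the triangle $(i-1,0),(i-1,j_i),(i,0)$, independence forces all three multipliers to equal $a_{j_i}$. Hence $t_s=a_{j(s)}$ for every $s$. ∎

### 3.2. The Game

Fix a program that tests $B$. We treat two cases together. In the *paid case*, the program tests $B$ with work $\Lambda$, and we put $\kappa=1$. In the *free case*, no bound on the work is assumed, and we put $\Lambda=\kappa=0$.

The pieces are a *leader*, a *cargo*, some *markers*, and a *register piece* $(q,i)$ for each vertex $q$ and each coordinate $i$ of the state. The team represents the state $x$ at vertex $q$ by keeping $(q,i)$ at position $x_ie_1$ relative to the leader. Here $x_i$ denotes a coordinate of $x$. The other register pieces and all markers stay with the leader.

The rules come in groups called *gadgets*. Each gadget is a rigid walk through the points listed below, measured from where the walk starts. In each gadget we write $D=\sum_ja_j$.

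**Arc gadgets.** Consider an arc from $q$ to $q'$. Its domain is generated as a cone by rational states $x^1,\dots,x^J$ of scale 1. Put $x=\sum_ja_jx^j$, and let $x'$ be its image under the instruction. The walk ends at $P=\kappa De_1$. It *collects* each $(q,i)$ at $x_ie_1$ and *deposits* each $(q',i)$ at $P+x_i'e_1$.

**The launch gadget.** Let the $x^j$ be the states $x(1,v)$ with $v$ a vertex of $Q$. For $a\ge0$ we have $x=\sum_ja_jx^j=x(D,v)$ for some $v\in Q$, and $Dv$ is linear in $a$. The walk ends at $P=Dv-\Lambda De_1$. It deposits the cargo at $Dv$ and each $(q_0,i)$ at $P+x_ie_1$.

**The coasting gadget** (paid case only). This is a single leg in direction $e_1$. It collects and deposits nothing.

Each interval of each gadget receives its own marker. On leg $s$ of a gadget, the following pieces are *left behind*:

- the markers of this gadget whose intervals contain $s$;
- the pieces to be collected at an index $s_i\ge s$;
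- the pieces deposited at an index $s_i<s$;
- the cargo, unless the gadget is the launch.

The remaining pieces, which always include the leader, form the convoy $S_s$.

Let $L_j$ be the number of legs of index $j$ in the gadget. Let $M$ be a positive integer that clears the denominators of all the directions $w_s$. For each leg of each gadget we adopt the rule
$$(S_s,\ ML_{j(s)}w_s).$$
Shifts and jumps cost 1, except that jumps of arc gadgets cost 0 in the free case.

Traversing a gadget with amounts $a\ge0$ takes $a_{j(s)}/(ML_{j(s)})$ jumps on leg $s$, provided these numbers are integers. This makes $D/M$ jumps in all. By Lemma 2, each piece that must join the convoy is at the leader's site when it is needed.

The launch delivers the cargo but leaves the rest of the team a distance $\Lambda D$ short of it. The team must cover that distance in any event. It can test $v$ on the way at no additional cost, and it needs the test in order to gather up its register pieces.

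### 3.3. The Limit Shape of the Game

**Proposition 2.** *For every sufficiently large $M$ that clears the denominators, this game has limit shape $\frac M{1+\Lambda}B$.*

**Proof.** Let $\mathscr O$ place all pieces at the origin.

*Step 1. The upper bound on the cost.* Let $v$ be a rational interior point of $B$. Take an exact run from $x(1,v)$ with fault less than $\varepsilon$, and with work at most $\Lambda$ in the paid case. Its states are nonnegative rational combinations of the relevant generators.

Multiply all amounts by a sufficiently divisible integer $d$. Traverse the launch gadget and then the gadgets of the run. Bring the remaining register pieces to the leader with $O(d\varepsilon)$ shifts. In the paid case, coast the rest of the way to the cargo.

All pieces now stand at $dv$, and the cost is $d(1+\Lambda)/M+O(d\varepsilon)$. Letting $\varepsilon\to0$ gives $N(v)\le(1+\Lambda)/M$. By continuity, this holds for all $v\in B$.

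*Step 2. Phases.* Now take an arbitrary trajectory from $\mathscr O$ to $\mathscr O+b$, and let $E$ be its number of shifts. In the rest of the proof, implied constants depend on the program, the gadgets and $B$. They do not depend on $M$ or on the trajectory.

Assign each jump to a leg whose rule it uses. A *phase* is a maximal string of jumps from one gadget, ignoring intervening shifts. Choose an instant between each two consecutive phases as their *boundary*. The start and end of the trajectory are also boundaries.

For a phase $\phi$, let $E_\phi$ count the shifts after the last jump of the preceding phase and before the first jump of the following one, using the ends of the trajectory where necessary. Then $\sum_\phi E_\phi\le2E$. While discussing $\phi$, we write $\approx$ for equality up to $O(E_\phi)$.

A piece that takes part in the jump just before or just after a boundary of $\phi$ is within $O(E_\phi)$ of the leader at that boundary. Adjacent phases use different gadgets, so this applies to every marker. It also applies to every register piece, except those of a vertex that the two gadgets have in common. There is at most one such vertex. For this purpose the launch gadget has the single vertex $q_0$, and the coasting gadget has none.

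Let $Z$ be the direct sum of copies of $\mathbf R^{1+m+k}$, one for each vertex. Write $[x]_q$ for the vector $x$ placed in summand $q$. At each boundary define $\zeta\in Z$ as follows. If the adjacent gadgets share a vertex $q$, then $\zeta$ lies in summand $q$ and lists the first coordinates of the pieces $(q,i)$ relative to the leader. Otherwise, and at the two ends of the trajectory, $\zeta=0$.

Up to $O(E_\phi)$, the vector $\zeta$ gives the relative first coordinates of all register pieces. Let $\zeta^-$ and $\zeta^+$ denote its values at the start and end of a phase.

*Step 3. Every phase nearly traverses its gadget.* Let $t_s$ be $ML_{j(s)}$ times the number of jumps on leg $s$ during $\phi$. The order of the jumps will not matter. The position of any piece relative to the leader changes by $-\sum t_sw_s+O(E_\phi)$, where the sum is over the legs on which it is left behind. Applying this to the markers shows that $t$ satisfies the closure equations up to $O(E_\phi)$.

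For each $j$, fix one leg of index $j$ and let $a_j\ge0$ be its value of $t_s$. The differences $t_s-a_{j(s)}$ are linear functions of $t$ that vanish on all solutions of the closure equations. They are therefore fixed linear combinations of the residuals of those equations. Hence $t_s\approx a_{j(s)}$.

It follows that the phase contains $(D+O(E_\phi))/M$ jumps, and that it has the following effect up to $O(E_\phi)$.

| Gadget | Leader moves by | Cargo moves by | $\zeta^+-\zeta^-$ |
|---|---|---|---|
| launch | $Dv-\Lambda De_1$ | $Dv$ | $[x(D,v)]_{q_0}$ |
| arc from $q$ to $q'$ | $\kappa De_1$ | $0$ | $[x']_{q'}-[x]_q$ |
| coasting | $De_1$ | $0$ | $0$ |

Here $(x,x')$ is a step along the arc, and $v\in Q$.

Let $T$ be the sum of $D$ over the launch phases. The cargo moves by $b$ in all, so
$$b=\sum_{\text{launches}}Dv+O(E).\tag{2}$$
The leader also moves by $b$. In the paid case, this shows that the sum of $D$ over the other phases is $\Lambda T+O(E)$. In both cases, therefore,
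$$\text{cost}=E+\frac{(1+\Lambda)T+O(E)}M.\tag{3}$$

*Step 4. Three kinds of phase.* In a phase of the arc from $q$ to $q'$, each of $\zeta^-$ and $\zeta^+$ lies in summand $q$ or summand $q'$. The table leaves three possibilities.

- *Forward.* Here $\zeta^-$ is in summand $q$ and $\zeta^+$ is in summand $q'$. Then $(\zeta^-,\zeta^+)\approx([x]_q,[x']_{q'})$.
- *Backward.* The summands are interchanged. Then $(\zeta^-,\zeta^+)\approx(-[x']_{q'},-[x]_q)$.
- *Idle.* Both lie in the same summand. Then one of $x,x'$ is $O(E_\phi)$. The instruction is invertible, so both are, and $\zeta^+\approx\zeta^-$.

If more than one description applies, choose any. Coasting phases count as idle.

*Step 5. Excursions.* Fix $\xi$ with $\langle\xi,v\rangle\le1$ for all $v\in B$. Since $B$ is a body, $\xi=O(1)$. Let $\lambda$ be a linear function on $Z$, with bounded coefficients and depending only on summand $q_0$, such that
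$$\lambda([x(D,v)]_{q_0})=D(\langle\xi,v\rangle-1).$$
By soundness, a run from $x(D,v)$ with fault $F$ satisfies
$$\lambda([x(D,v)]_{q_0})\le\|\xi\|\,D\operatorname{dist}(v,B)=O(F).\tag{4}$$

An *excursion* is a maximal string of phases other than launches. Its initial and final vectors, say $\zeta_0$ and $\zeta_1$, lie in summand $q_0$. Let $E'$ be the sum of $E_\phi$ over its phases. We claim that
$$\lambda(\zeta_0)-\lambda(\zeta_1)\le O(E').\tag{5}$$

Discard the idle phases. If none remain, then $\zeta_1-\zeta_0=O(E')$ and (5) holds. Otherwise Step 4 gives pairs $(z_1,z_1'),\dots,(z_r,z_r')$, each exactly of the forward or backward form. With $z_{r+1}=\zeta_1$, they satisfy
$$\|\zeta_0-z_1\|+\sum_{i\le r}\|z_i'-z_{i+1}\|=O(E').$$
Let $i\ge0$ be the largest index such that the first $i$ pairs are forward and their arcs form a walk from $q_0$.

Suppose that $i=0$. No arc enters $q_0$, so $z_1$ lies in a summand other than $q_0$. Hence $\|\zeta_0\|\le\|\zeta_0-z_1\|=O(E')$.

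Suppose that $i\ge1$. Then $z_i'$ is nonnegative and lies in a summand other than $q_0$. By the maximality of $i$, the vector $z_{i+1}$ either is nonpositive or lies in a different summand from $z_i'$. In either event $\|z_i'\|\le\|z_i'-z_{i+1}\|$. The first $i$ pairs thus form a run with fault $O(E')$, and (4) gives $\lambda(z_1)\le O(E')$.

In both cases $\lambda(\zeta_0)\le O(E')$. Now reverse the order of the whole list and negate all its vectors. This interchanges the forward and backward forms, so the same argument gives $\lambda(-\zeta_1)\le O(E')$. Adding the two bounds proves (5).

*Step 6. The lower bound on the cost.* The increments $\zeta^+-\zeta^-$ of all phases sum to zero. By (2), the table and (5),
$$\begin{aligned}\langle\xi,b\rangle-T&=\sum_{\text{launches}}\lambda(\zeta^+-\zeta^-)+O(E)\\&=\sum_{\text{excursions}}\bigl(\lambda(\zeta_0)-\lambda(\zeta_1)\bigr)+O(E)\ \le\ O(E).\end{aligned}$$
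Substituting in (3) gives a constant $C$, independent of $M$ and $\xi$, such that
$$\text{cost}\ge\frac{1+\Lambda}M\langle\xi,b\rangle+\Bigl(1-\frac CM\Bigr)E.$$
Take $M\ge C$. Then $N(b)\ge\frac{1+\Lambda}M\langle\xi,b\rangle$ for every admissible $\xi$. So the limit shape lies in $\frac M{1+\Lambda}B$, and Step 1 gives equality. ∎

**Remark.** The sharing of sites is only a convenience. Forbid it, give piece $i$ the offset $ie_1$, and require the pieces of a convoy to stand at their offsets from a common point. Subtracting the offsets turns a trajectory of the new game into one of the old, so the lower bound persists. The schedule in Step 1 has a number of legs independent of $d$. On each leg, only boundedly many jumps come near a piece left behind, and these can be replaced by shifts. The limit shape is therefore unchanged.

## 4. WHICH SHAPES OCCUR

### 4.1. Nonnegative Costs

**Theorem 1 (Classification of Limit Shapes).** *Let $m\ge2$, and allow costs to be any nonnegative integers. For a body $B\subset\mathbf R^m$, the following are equivalent.*

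*(i) $B$ is the limit shape of a local game.*

*(ii) $B$ is the limit shape of a convoy game.*

*(iii) The rational points of the interior of $B$ are recursively enumerable.*

**Proof.** Clearly (ii) implies (i).

Assume (i). A rational point $v$ is interior to $B$ exactly when $N(v)<1$. This happens exactly when, for some positive integer $d$, a trajectory from $\mathscr O$ to $\mathscr O+dv$ costs less than $d$. Enumerating trajectories proves (iii).

Assume (iii), and choose $j\ge0$ with $2^{-j}B\subseteq Q$. Apply Proposition 1(a) and the free case of Proposition 2 to this body, with $M$ divisible by $2^j$. We obtain a convoy game with limit shape $\mu B$, for a positive integer $\mu$. Multiplying all costs by $\mu$ proves (ii). ∎

For example, let $\gamma>0$ be a noncomputable limit of a computable increasing sequence of rationals. Then $[-\gamma,\gamma]^m$ is a limit shape. So all of Benjamin's assumptions other than finiteness can hold while the optimal speed is noncomputable.

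### 4.2. Unit Costs

**Theorem 2 (Universality at Unit Cost).** *Let $m\ge2$. Suppose that a body $B\subset\mathbf R^m$ has a certifier with space $O(n)$ and time $O(2^{\alpha n})$ for some $\alpha<1$. Then there are a positive integer $\mu$ and a convoy game, with every move costing 1, whose limit shape is $\mu B$. If every move is charged $\mu$ instead, the limit shape is $B$.*

**Proof.** Choose $j\ge0$ with $2^{-j}B\subseteq Q$. Apply Proposition 1(b) and the paid case of Proposition 2 to this body, with $M$ divisible by $2^j(1+\Lambda)$. ∎

**Examples**

- The Euclidean ball is certified by testing $\sum y_i^2\le(1+m2^{-n})^2$, which takes polynomial time and linear space. Hence there is a unit-cost game with $N(b)=|b|_2/\mu$ for all $b$, where $|b|_2$ is Euclidean length. Any finite set of repeated patterns yields a polytope inside this ball, and so is asymptotically optimal in at most finitely many directions. Fritz's theorem does not apply, because the placements form infinitely many orbits under translation.
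- Euler's number $e$ can be computed to $n$ bits in polynomial time and linear space. Taking $B=[-e,e]^m$ gives a unit-cost game whose optimal speed along an axis is transcendental.

### 4.3. A Converse for Positive Costs

We now show that the space bound in Theorem 2 cannot be relaxed. We need to know that $c(b)$ approaches $N(b)$ at some polynomial rate. Comparing a path with one of half the size follows the ideas of Burago (1992) and Alexander (1997). Here it is combined with an induction on the team.

**Lemma 3.** *For every local game with positive costs, there is a $\beta<1$ such that*
$$N(b)\le c(b)\le N(b)+O\bigl((1+|b|)^\beta\bigr).$$

**Proof.** Any nonempty set $S$ of pieces has its own local game, obtained by deleting the other pieces and all rules that name them. Round each $X\in(\mathbf R^m)^S$ to a placement at bounded distance, leaving placements unchanged. Let $c_S(X,Y)$ be the least cost between the roundings of $X$ and $Y$. This function obeys the triangle inequality and is $O(1+|X-Y|)$. It changes by $O(1)$ when $X$ and $Y$ are translated together.

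If $S$ is divided into nonempty sets $S'$ and $S''$, then
$$c_S(X,Y)\le c_{S'}(X,Y)+c_{S''}(X,Y)+O\bigl((1+|X-Y|)^{1/2}\bigr).\tag{6}$$
To see this, move $S'$ while $S''$ waits, and then exchange their roles. An optimal trajectory for $S'$ has $L=O(1+|X-Y|)$ moves. Park $S''$ at its present position translated by $ie_1$, where $0\le i\le\sqrt L$. For a given move, a parked piece is close enough to interfere for only $O(1)$ values of $i$. Some $i$ therefore affects only $O(\sqrt L)$ moves. Replace those moves by shifts. Parking and returning also cost $O(1+\sqrt L)$, which proves (6).

We prove by induction on $S$ that, for some $\beta_S\in[\frac12,1)$,
$$c_S(X/2,Y/2)\le\tfrac12c_S(X,Y)+O\bigl((1+|X-Y|)^{\beta_S}\bigr).\tag{7}$$
Let $\beta$ be the largest exponent of a proper subteam, or $\frac12$ if $S$ is a single piece. Take an optimal trajectory with $L=O(1+|X-Y|)$ moves. We may assume $L\ge1$. Put $\ell=\lceil L^{1/4}\rceil$, and cut the trajectory into blocks of $\ell$ moves, the last possibly shorter.

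Call a block *split* if $S$ can be divided into two nonempty sets so that no move in the block names pieces of both. By induction and (6), a split block can be *halved*: its endpoints, divided by 2, can be joined at half its cost plus $O(\ell^\beta)$. At the start of a block that is not split, all pieces lie within $O(\ell)$ of one another.

Mark the start of the first unsplit block, if there is one. After each mark, mark the start of the first unsplit block that begins at least $\ell^2$ moves later. There are $O(\ell^2)$ marks. At each mark, replace the placement by a list in which all pieces are at one point. The total charge for these replacements is $O(\ell^3)$.

The marks cut the trajectory into segments. In each segment, all blocks after the first $\ell^2$ moves are split. Call a segment *short* if it lies between two marks and has at most $\ell^3$ moves. There are $O(\ell)$ other segments. Halve each of them, using brute force for its first $\ell^2$ moves and halving its remaining blocks. There are at most $\ell^3$ blocks in all, so the total error is $O(\ell^3+\ell^{3+\beta})$.

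Each short segment moves the team from one point to another. Record its displacement and cost as a vector $g_i\in\mathbf R^{m+1}$, of size $O(\ell^3)$. The system
$$\sum_it_ig_i=\tfrac12\sum_ig_i,\qquad0\le t_i\le1,$$
has a basic solution with at most $m+1$ fractional coordinates. Keep the short segments with $t_i=1$ at full size, and discard the others. The kept segments account for half the displacement and half the cost of the short segments, up to $O(\ell^3)$.

Translate and concatenate the halved and kept segments, leaving the first and last segments at the ends. Repair the remaining discrepancy by brute force. This proves (7) with $\beta_S=(3+\beta)/4$.

For the whole team, with $\beta$ now denoting its exponent, (7) gives $c(b)\le c(2b)/2+O((1+|b|)^\beta)$. Iterating,
$$c(b)\le\frac{c(2^jb)}{2^j}+O\Bigl(\sum_{i<j}2^{-i}(1+2^i|b|)^\beta\Bigr).$$
Letting $j\to\infty$ gives the upper bound. The lower bound is part of the definition of $N$. ∎

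**Theorem 3.** *Let $m\ge2$. The limit shape of a local game with positive costs has a certifier with space $O(n)$ and time $2^{O(n)}$.*

**Proof.** Let $B$ be the limit shape. Choose an integer $h$ with $h(1-\beta)\ge1$. On input $(n,y)$, put $d=2^{hn}$, so that $dy$ is integral. If $\operatorname{dist}(y,B)\le2^{-n}$, Lemma 3 gives
$$c(dy)\le d(1+C2^{-n})$$
for an integer constant $C$.

The certifier guesses, move by move, a trajectory from $\mathscr O$ to $\mathscr O+dy$ within this budget. There are $O(d)$ moves, and the current placement and cost occupy $O(n)$ bits. If it succeeds, then $N(y)\le1+C2^{-n}$. Since $B$ is bounded, this implies $\operatorname{dist}(y,B)=O(2^{-n})$. ∎

### 4.4. When Is the Finiteness Assumption Valid?

**Theorem 4.** *Fix $m\ge2$. There is an algorithm that converts a Turing machine into a unit-cost convoy game on $\mathbf Z^m$ with the following properties.*

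*(i) If the machine never halts, finiteness holds.*

*(ii) If it halts, no finite set of configurations achieves even $c(b)+o(|b|)$ for all $b$.*

*Consequently, the unit-cost convoy games for which finiteness holds do not form a recursively enumerable set.*

**Proof.** Let $B_0=[-\frac14,\frac14]^m$. If the machine never halts, put $B=B_0$. If it halts at step $t$, let $B$ be the convex hull of $B_0$ and the point
$$\bigl(\tfrac14+2^{-t-3}\sqrt2\bigr)e_1.$$

Simulating $n$ steps of the machine yields a rational polytope within Hausdorff distance $2^{-n}$ of $B$. Accept $(n,y)$ if $y$ is within $2^{1-n}$ of that polytope. This is a certifier with $A=3$, polynomial time and linear space, and its bounds can be computed from the machine.

The constructions and constants of Sections 2 and 3 are computable from these bounds and the inclusion $B_0\subseteq B$. We can therefore compute a unit-cost convoy game with limit shape $\mu B$, where $\mu$ is a multiple of 4.

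Add rules of cost 1 that let the whole team jump by any vertex of $\mu B_0$. These rules do not change $N$. Indeed, cut a trajectory before and after each new jump. Every resulting part moves the whole team from one site to another. Each part costs at least the old value of $N$ at its displacement, and that function is subadditive.

Suppose that the machine never halts. Write $b$ as a nonnegative combination of the vertices of $\mu B_0$, with coefficients summing to $N(b)$. Round the coefficients down, make the corresponding jumps, and finish with $O(1)$ shifts. This costs $N(b)+O(1)$ and uses a finite set of configurations independent of $b$.

If the machine halts, the limit shape has an irrational vertex. The last remark of Section 1.2 then gives (ii). The final assertion follows because the machines that never halt are not recursively enumerable. ∎

## 5. RESEARCH DIRECTIONS

- Is every body with a linear-space certifier a limit shape for positive costs? This would close the gap between Theorems 2 and 3. Our program needs $\alpha<1$ because its scale must shrink fast enough to make the work finite, and slowly enough that forging a digit remains unprofitable.
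- What happens with indistinguishable pieces, as in Chinese checkers? The proof of Proposition 2 depends on the fact that one marker cannot be substituted for another.
- How few pieces suffice for a round limit shape, or for undecidability? We have made no attempt to economize.
- Theorem 4 excludes a general test for finiteness, but not tests for restricted families of rules. Rules that permit only forward movement are a natural family to examine.
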